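\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\TT}{\mathfrak{T}}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\ot}{\bar\theta}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\argmin}{argmin}

\title{\bf An elementary proof of the geometric characterizations of tilt and Lipschitz stability in convex optimization}
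\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent{\bf Abstract.} Nghia characterized tilt stability of convex composite problems by a limit of tangent cones. He deduced that the solution mappings of the group Lasso and nuclear norm problems are Lipschitz continuous wherever they are locally single-valued. We give a short, self-contained proof of these results that uses no generalized second derivative and no implicit function theorem. We also show that a convergence requirement, left implicit in the original general theorem, cannot be dropped.}

\section{Introduction}

A standard way to estimate an unknown signal from linear measurements $b$ is to solve
\begin{equation}\label{LS}
\min_{x\in\XX}\quad \frac1{2\mu}\|\Phi x-b\|^2+g(x),
\end{equation}
where $\Phi$ is a linear operator between Euclidean spaces, $\mu>0$, and $g$ is a convex regularizer. One would like the solution to be unique and to depend on $(b,\mu)$ in a Lipschitz way. A closely related property is the {\em tilt stability} of Poliquin and Rockafellar \cite{PR98}, which asks the same under linear perturbations of
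\begin{equation}\label{P}
\min_{x\in\XX}\quad f(x)+g(x).
\end{equation}
Here $f:\XX\to\R$ is convex and twice continuously differentiable.

For the $\ell_1$ norm, Berk, Brugiapaglia and Hoheisel \cite{BBH23} derived Lipschitz stability of \eqref{LS} from a uniqueness condition of Tibshirani \cite{T13}. Nghia \cite{N24} treated nonpolyhedral regularizers. His main result \cite[Theorem~3.9]{N24} makes two assumptions on $g$ relative to a set $\MM$. It states that a solution $\ox$ of \eqref{P} is tilt-stable exactly when $\Ker\nabla^2f(\ox)$ meets a certain limit $\TT_\MM$ of tangent cones only at the origin. For the $\ell_1/\ell_2$ norm and the nuclear norm he computed this cone and concluded that local uniqueness in \eqref{LS} already implies Lipschitz stability.

The proof in \cite{N24} passes through second subderivatives. It imports the characterizations of tilt stability by uniform quadratic growth (see \cite{DL13}) and by the subgradient graphical derivative \cite{CHN18}, as well as an estimate from \cite{FNP23}. For each of the two norms one must then construct $\MM$, verify both assumptions, compute $\TT_\MM$, and apply Robinson's implicit function theorem \cite{R80}. Cui, Hoheisel, Nghia and Sun \cite{CHNS24} later extended the results on the two norms to all regularizers with $\mathcal C^2$-cone reducible conjugates, by applying the characterization of strong regularity in \cite{MNR15} to the dual problem. Smulansky, Hoheisel and Nghia \cite{SHN26} study that class through the Mordukhovich criterion and the kernel of the generalized Hessian. Liu, Pan and Song \cite{LPS24} treat Ky Fan norms through their second subderivatives.

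{\bf Our contributions.} We prove the main theorem of \cite{N24} and its applications to both norms without any of these tools. All sufficiency statements come from Lemma~\ref{Key}, whose proof consists of a compactness argument, a comparison of values on a sphere, and a bisection. The general theorem follows in a few lines (Theorem~\ref{Main}). For the two norms, one inequality for the linear map $W\mapsto W-YW^TY$ replaces the construction of $\MM$ and everything attached to it (Theorem~\ref{Norms}). We use only calculus, basic convex analysis and the singular value decomposition. The steps that we take from earlier work are credited where they occur.

One point in the original statement needs correction. The definition of relative approximations in \cite{N24} does not say that the approximating subgradients converge to the reference subgradient. The proof there uses this convergence, and every example there has it. Without it the theorem is false (Example~\ref{Counter}), so we write it into the definition. No other hypothesis is added, and the results on the two norms are unaffected.

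\section{Preliminaries}

The Euclidean space $\XX$ is identified with its dual, and $\B_r(x)$ is the open ball of radius $r$ about $x$. The function $g:\XX\to\R\cup\{+\infty\}$ is proper, lower semicontinuous (l.s.c.) and convex. For $(x,y)\in\gph\partial g$ we write
\[
D_{x,y}(w):=g(x+w)-g(x)-\la y,w\ra\ge0
\qquad\text{and}\qquad
T(x,y):=T_{(\partial g)^{-1}(y)}(x).
\]
The tangent cone $T(x,y)$ consists of the limits of $(x_k-x)/t_k$ with $x_k\in(\partial g)^{-1}(y)$ and $t_k\downarrow0$. It is closed, and it contains $(\partial g)^{-1}(y)-x$ because $(\partial g)^{-1}(y)$ is convex.

\begin{Definition}[Tilt stability]
A solution $\ox$ of \eqref{P} is {\em tilt-stable} if the mapping $M(v):=\argmin\,(f+g-\la v,\cdot\ra)$ is single-valued and Lipschitz continuous around $v=0$.
\end{Definition}

In \cite{PR98} one minimizes only over a ball about $\ox$. For convex problems this makes no difference, since local minimizers are global and solution sets are convex.

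To treat \eqref{LS} and \eqref{P} together, let $\theta$ range over an open subset of a Euclidean space. Let $f_\theta:\XX\to\R$ be differentiable convex functions such that $(\theta,x)\mapsto\nabla f_\theta(x)$ is continuously differentiable, and put
\[
\varphi_\theta:=f_\theta+g,\qquad S(\theta):=\argmin\varphi_\theta=\{x\mid -\nabla f_\theta(x)\in\partial g(x)\}.
\]
Tilting is the case $\theta=v$, $f_\theta=f-\la v,\cdot\ra$. Problem \eqref{LS} is the case $\theta=(b,\mu)$ or $\theta=(\Phi,b,\mu)$, and there the kernel of $\nabla^2f_\theta$ is $\Ker\Phi$.

\begin{Lemma}[A sufficient condition for Lipschitz stability]\label{Key}
Let $\ox\in S(\ot)$, $\oy:=-\nabla f_{\ot}(\ox)$ and $K\subset\XX$. Suppose that for each $(x,y)\in\gph\partial g$ near $(\ox,\oy)$ there is a function $q_{x,y}:\XX\to[0,\infty)$, positively homogeneous of degree two, such that:
\begin{itemize}
\item[\bf(a)] $D_{x,y}(w)\ge q_{x,y}(w)$ for all $w$ in a neighborhood of $0$, which may depend on $(x,y)$;
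\item[\bf(b)] if $(x_k,y_k,w_k)\to(\ox,\oy,w)$ and $q_{x_k,y_k}(w_k)\to0$, then $w\in K$.
\end{itemize}
If $\Ker\nabla^2f_{\ot}(\ox)\cap K=\{0\}$, then $S$ is single-valued and Lipschitz continuous around $\ot$.
\end{Lemma}

\begin{proof}
{\em Step 1: compactness.} There are $m,\eta>0$ such that, whenever $\theta\in\B_\eta(\ot)$, $x\in S(\theta)\cap\B_\eta(\ox)$ and $y=-\nabla f_\theta(x)$,
\begin{equation}\label{coer}
\tfrac12\la\nabla^2f_\theta(x)w,w\ra+q_{x,y}(w)\ge2m\|w\|^2\quad\text{for all } w\in\XX.
\end{equation}
Otherwise both nonnegative terms on the left would tend to $0$ along some $(\theta_k,x_k)\to(\ot,\ox)$ and unit vectors $w_k\to w$. The unit vector $w$ would then lie in the kernel of the positive semidefinite operator $\nabla^2f_{\ot}(\ox)$, and in $K$ by (b). Shrink $\eta$ so that $(\theta,x)\mapsto\nabla f_\theta(x)$ has a Lipschitz constant $c$ on $\B_\eta(\ot)\times\B_\eta(\ox)$, and set $L:=c/m$.

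{\em Step 2: comparison on a sphere.} Fix $\theta,x,y$ as in Step 1. By Taylor's formula, (a) and \eqref{coer}, there is $r\in(0,\eta-\|x-\ox\|)$ such that
\[
\varphi_\theta(x+w)-\varphi_\theta(x)=\tfrac12\la\nabla^2f_\theta(x)w,w\ra+o(\|w\|^2)+D_{x,y}(w)\ge m\|w\|^2\quad\text{for }\|w\|\le r.
\]
For $\theta'\in\B_\eta(\ot)$ the gradient of $f_{\theta'}-f_\theta$ has norm at most $c\|\theta'-\theta\|$ on $\B_\eta(\ox)$. Hence
\[
\varphi_{\theta'}(x+w)-\varphi_{\theta'}(x)\ge m\|w\|\big(\|w\|-L\|\theta'-\theta\|\big)\quad\text{for }\|w\|\le r.
\]
If $L\|\theta'-\theta\|<\rho\le r$, the l.s.c.\ convex function $\varphi_{\theta'}$ is thus strictly larger on the sphere of radius $\rho$ about $x$ than at $x$. So it attains its minimum, and only inside that sphere. Letting $\rho\downarrow L\|\theta'-\theta\|$ gives
\begin{equation}\label{calm}
\emptyset\ne S(\theta')\subset\{x'\mid \|x'-x\|\le L\|\theta'-\theta\|\}\quad\text{for all $\theta'$ near $\theta$}.
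\end{equation}

{\em Step 3: bisection.} By \eqref{calm} at $(\ot,\ox)$, we have $\emptyset\neq S(\theta)\subset\B_\eta(\ox)$ for all $\theta$ in an open ball $O\subset\B_\eta(\ot)$ about $\ot$. So \eqref{calm} applies at every $\theta\in O$, and taking $\theta'=\theta$ shows that $S$ is single-valued on $O$. Call a segment $[\alpha,\beta]\subset O$ {\em bad} if $\|S(\beta)-S(\alpha)\|>L\|\beta-\alpha\|$. A bad segment has a bad half. Hence it contains nested bad segments $[\alpha_k,\beta_k]$ shrinking to a common point $\theta$. But for large $k$, \eqref{calm} at this $\theta$ gives
\[
\|S(\beta_k)-S(\alpha_k)\|\le L\|\beta_k-\theta\|+L\|\theta-\alpha_k\|=L\|\beta_k-\alpha_k\|.
\]
Therefore no segment is bad, and $S$ is $L$-Lipschitz on $O$.
\end{proof}

Each step has antecedents. Step 1 is the limiting argument in the proof of \cite[Theorem~3.9]{N24}. Step 2 is the classical use of quadratic growth in perturbation analysis \cite[Section~4.4]{BS00}, and Step 3 is a case of the known passage from pointwise to Lipschitz estimates \cite[Section~3D]{DR09}. Together, Steps 2 and 3 show that no control of the radius $r$ is needed. This is the point at which \cite[Corollary~2.5]{N24} appeals to \cite{CHN18}.

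\section{The geometric characterization for convex optimization problems}

Fix $(\ox,\oy)\in\gph\partial g$ and a set $\MM\subset\XX$ containing $\oy$. The next two notions come from \cite[Definitions~3.1 and~3.6]{N24}.

\begin{Definition}[Quadratic growth for a set]\label{QG}
The function $g$ has {\em quadratic growth around $(\ox,\oy)$ for $\MM$} if there is $\kappa>0$ such that every $(x,y)\in\gph\partial g$ near $(\ox,\oy)$ with $y\in\MM$ satisfies
\[
D_{x,y}(w)\ge\frac\kappa2\dist\big(x+w;(\partial g)^{-1}(y)\big)^2
\]
for all $w$ in a neighborhood of $0$, which may depend on $(x,y)$.
\end{Definition}

\begin{Definition}[Relative approximations]\label{RA}
The mapping $\partial g$ has {\em relative approximations by $\MM$ around $(\ox,\oy)$} if, for some $\varepsilon\in(0,1)$, each $(x,y)\in\gph\partial g\cap\B_\varepsilon(\ox,\oy)$ admits a decomposition
\begin{equation}\label{split}
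y=\lambda\hat y+(1-\lambda)\tilde y,\qquad \lambda\in(1-\varepsilon,1],\quad \hat y\in\partial g(x)\cap\MM,\quad \tilde y\in\partial g(x),
\end{equation}
and these can be chosen so that
\begin{equation}\label{conv}
\hat y\to\oy\quad\text{as}\quad(x,y)\to(\ox,\oy).
\end{equation}
At $(\ox,\oy)$ itself we take $\hat y=\tilde y=\oy$.
\end{Definition}

Condition \eqref{conv} is the requirement discussed in the Introduction. The cone in the main theorem is
\[
\TT_\MM:=\big\{w\mid \exists\,(x_k,y_k,w_k)\to(\ox,\oy,w)\ \text{with}\ y_k\in\partial g(x_k)\cap\MM,\ w_k\in T(x_k,y_k)\big\}.
\]

\begin{Theorem}[Geometric characterization of tilt stability, {\cite[Theorem~3.9]{N24}}]\label{Main}
Let $\ox$ solve \eqref{P} and let $\oy:=-\nabla f(\ox)\in\MM$. Assume that, around $(\ox,\oy)$, the function $g$ has quadratic growth for $\MM$ and $\partial g$ has relative approximations by $\MM$. Then $\ox$ is tilt-stable if and only if
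\begin{equation}\label{Geo}
\Ker\nabla^2f(\ox)\cap\TT_\MM=\{0\}.
\end{equation}
The ``only if'' part needs neither assumption.
\end{Theorem}

\begin{proof}
Suppose that $M$ is single-valued and $L$-Lipschitz around $0$. Let $(x,y)\in\gph\partial g$ be near $(\ox,\oy)$ and let $x'\in(\partial g)^{-1}(y)$ be near $x$. Then $x=M(\nabla f(x)+y)$ and $x'=M(\nabla f(x')+y)$, so
\[
\|x'-x\|\le L\|\nabla f(x')-\nabla f(x)\|.
\]
Taking difference quotients gives $\|w\|\le L\|\nabla^2f(x)w\|$ for $w\in T(x,y)$. In the limit, $\|w\|\le L\|\nabla^2f(\ox)w\|$ for $w\in\TT_\MM$. This proves \eqref{Geo}.

Conversely, assume \eqref{Geo}. Let $(x,y)\in\gph\partial g$ be near $(\ox,\oy)$ and decompose $y$ as in \eqref{split}. By \eqref{conv}, the growth condition applies at $(x,\hat y)$. Recall that $(\partial g)^{-1}(\hat y)-x\subset T(x,\hat y)$. So for all small $w$ with $g(x+w)<\infty$,
\[
D_{x,y}(w)=\lambda D_{x,\hat y}(w)+(1-\lambda)D_{x,\tilde y}(w)\ge\frac{(1-\varepsilon)\kappa}{2}\dist\big(w;T(x,\hat y)\big)^2 .
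\]
Define $q_{x,y}(w)$, for all $w$, as the right-hand side. Then condition (a) of Lemma~\ref{Key} holds. If $(x_k,y_k,w_k)\to(\ox,\oy,w)$ and $q_{x_k,y_k}(w_k)\to0$, the projections of $w_k$ onto $T(x_k,\hat y_k)$ converge to $w$. Since $\hat y_k\in\MM$ and $\hat y_k\to\oy$, we get $w\in\TT_\MM$. So (b) holds with $K=\TT_\MM$, and Lemma~\ref{Key} shows that $\ox$ is tilt-stable.
\end{proof}

The splitting of $D_{x,y}$ is the one that \cite{N24} performs on second subderivatives. Since Lemma~\ref{Key} allows general parameters, the same $q_{x,y}$ also gives \cite[Corollary~3.12]{N24}: under the two assumptions, $\Ker\Phi\cap\TT_\MM=\{0\}$ implies Lipschitz stability of \eqref{LS}.

The proof in \cite{N24} needs \eqref{conv} at the same two places as ours. The approximations constructed there (for piecewise linear-quadratic functions, the $\ell_1/\ell_2$ norm, the semidefinite cone and the nuclear norm) all satisfy it. The next example shows that it cannot be omitted.

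\begin{Example}[Failure without convergence]\label{Counter}
Let $h:\R\to\R$ vanish at $0$, equal $t^2$ at the points $t=\pm2^j$, $j\in\mathbb Z$, and be affine between consecutive such points. Then $h$ is convex and $h(t)\ge t^2$. On $\R^2$ let $g(x)=h(x_1)$ if $x_2=0$ and $g(x)=+\infty$ otherwise. Take
\[
f=0,\qquad \ox=\oy=0,\qquad \MM=\{0\}\cup(\R\times\{1\}).
\]
The only $(x,y)\in\gph\partial g$ with $y\in\MM$ and $\|y\|<1$ is $(0,0)$. Hence Definition~\ref{QG} holds with $\kappa=2$, and $\TT_\MM=\{0\}$, which gives \eqref{Geo}. Since $\partial g(x_1,0)=\partial h(x_1)\times\R$, decomposition \eqref{split} holds for any $\varepsilon\in(0,1)$ and $\lambda\in(1-\varepsilon,1)$, with
\[
\hat y=(y_1,1),\qquad \tilde y=\Big(y_1,\frac{y_2-\lambda}{1-\lambda}\Big).
\]
Yet $M(3\cdot2^j,0)=[2^j,2^{j+1}]\times\{0\}$ for every $j\in\mathbb Z$, so $\ox$ is not tilt-stable.\hfill$\triangle$
\end{Example}

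\section{The geometric characterization for nuclear norm and group Lasso problems}

For matrices, $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ denote the Frobenius, spectral and nuclear norms, and $\mathbb S^p$ is the space of symmetric $p\times p$ matrices. Let $\|Y\|_{\rm op}\le1$, and let $p\ge0$ be the number of singular values of $Y$ equal to $1$. From a singular value decomposition of $Y$, collect the corresponding left and right singular vectors as the columns of $U$ and $V$, so that $YV=U$ and $Y^TU=V$. Define
\[
\VV(Y):=\{UBV^T\mid B\in\mathbb S^p\}\qquad\text{and}\qquad A_YW:=W-YW^TY,
\]
with $\VV(Y)=\{0\}$ if $p=0$. One can read off from Watson's subdifferential formula \cite{W92} that $A_YX=0$ whenever $Y\in\partial\|X\|_*$. We prove a quantitative form of this identity directly. Its constant involves no gap between singular values, which is why no set $\MM$ will be needed.

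\begin{Lemma}[A growth inequality for the nuclear norm]\label{Mat}
If $\|Y\|_{\rm op}\le1$, then $\Ker A_Y=\VV(Y)$ and
\begin{equation}\label{ineq}
\|A_YZ\|^2\le8\|Z\|_*\big(\|Z\|_*-\la Y,Z\ra\big)\quad\text{for all }Z.
\end{equation}
\end{Lemma}

\begin{proof}
Let $u,v$ be unit vectors and $\delta:=1-u^TYv$. Expanding the squares shows that $\|u-Yv\|^2\le2\delta$ and $\|v-Y^Tu\|^2\le2\delta$. Therefore
\[
A_Y(uv^T)=(u-Yv)v^T+Yv\,(v-Y^Tu)^T
\]
has norm at most $\sqrt{8\delta}$. For a singular value decomposition $Z=\sum_i\sigma_iu_iv_i^T$ with $\delta_i:=1-u_i^TYv_i$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\|A_YZ\|^2\le\Big(\sum_i\sigma_i\sqrt{8\delta_i}\Big)^2\le8\Big(\sum_i\sigma_i\Big)\Big(\sum_i\sigma_i\delta_i\Big),
\end{equation}
which is \eqref{ineq}.

If $W=YW^TY$, substituting this equation into itself gives $W=(YY^T)^kW(Y^TY)^k$ for all $k$. Letting $k\to\infty$ yields $W=UU^TWVV^T$, so $W=UBV^T$ for some $p\times p$ matrix $B$. Finally, $A_Y(UBV^T)=U(B-B^T)V^T$ vanishes exactly when $B$ is symmetric.
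\end{proof}

To cover both norms at once, let $\XX$ be a finite product of matrix spaces and let
\begin{equation}\label{g}
g(x)=\sum_J\|x_J\|_*\quad\text{for } x=(x_J)_J.
\end{equation}
A single block gives the nuclear norm, and blocks with one column give the $\ell_1/\ell_2$ norm. By the duality of the nuclear and spectral norms,
\begin{equation}\label{sub}
y\in\partial g(x)\iff \max_J\|y_J\|_{\rm op}\le1\ \text{ and }\ \la y,x\ra=g(x).
\end{equation}
Put $\VV(y):=\prod_J\VV(y_J)$. For a one-column block, $\VV(y_J)$ is $\R y_J$ if $\|y_J\|=1$ and $\{0\}$ otherwise. Thus the next theorem contains \cite[Corollary~3.11 and Theorems~3.13, 4.6 and~4.7]{N24}.

\begin{Theorem}[Tilt and Lipschitz stability for the two norms]\label{Norms}
Let $g$ be given by \eqref{g}, let $\ox$ solve \eqref{P}, and put $\oy:=-\nabla f(\ox)$. Then $\ox$ is tilt-stable if and only if
\begin{equation}\label{SSC}
\Ker\nabla^2f(\ox)\cap\VV(\oy)=\{0\}.
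\end{equation}
If $f(x)=\frac1{2\bar\mu}\|\Phi x-\bar b\|^2$ and $S(b,\mu)$ is the solution set of \eqref{LS}, the following are equivalent:
\begin{itemize}
\item[\bf(i)] $\Ker\Phi\cap\VV(\oy)=\{0\}$;
\item[\bf(ii)] $S$ is single-valued and Lipschitz continuous around $(\bar b,\bar\mu)$;
\item[\bf(iii)] $S$ is single-valued around $(\bar b,\bar\mu)$.
\end{itemize}
The equivalence persists when $\Phi$ is also a parameter.
\end{Theorem}

\begin{proof}
Let $(x,y)\in\gph\partial g$ and let $A_y$ act blockwise. Summing \eqref{ineq} over the blocks gives $\|A_yz\|^2\le8g(z)(g(z)-\la y,z\ra)$ for all $z$. In view of \eqref{sub}, the choice $z=x$ gives $A_yx=0$, and then $z=x+w$ gives
\[
\|A_yw\|^2\le8\,g(x+w)\,D_{x,y}(w).
\]
So $q_{x,y}(w):=\|A_yw\|^2/(8g(\ox)+8)$ satisfies condition (a) of Lemma~\ref{Key} for $x$ near $\ox$. Since $A_y$ is continuous in $y$, it satisfies (b) with $K=\Ker A_{\oy}=\VV(\oy)$. Hence \eqref{SSC} implies tilt stability, and (i) implies (ii), also with $\Phi$ as a parameter. Clearly (ii) implies (iii).

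For the converses we use the same perturbation as \cite{N24}. Let $w=(U_JB_JV_J^T)_J\in\VV(\oy)$, $e:=(U_JV_J^T)_J$ and $t>0$. For small $s\ge0$ the matrices $tI+sB_J$ are positive semidefinite. Then $g(te+sw)$ and $\la\oy,te+sw\ra$ both equal the sum of their traces, so $te+sw\in(\partial g)^{-1}(\oy)$. This set is a convex cone containing $\ox$, whence
\begin{equation}\label{seg}
\oy\in\partial g(\ox+te+sw)\quad\text{for all small }s\ge0.
\end{equation}
Thus $w\in T(\ox+te,\oy)$ for every $t>0$, and so $w\in\TT_{\{\oy\}}$. By the ``only if'' part of Theorem~\ref{Main}, tilt stability implies \eqref{SSC}. In the least-squares case, if $\Phi w=0$, then \eqref{seg} says that $\ox+te+sw\in S(\bar b+t\Phi e,\bar\mu)$ for all small $s\ge0$. For small $t$, (iii) therefore forces $w=0$, which proves (i).
\end{proof}

The reduction to rank one in Lemma~\ref{Mat} also settles a conjecture from \cite[Remark~4.3]{N24}. It is not needed for the proofs above.

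\begin{Remark}[The conjectured growth constant]
Let $Y,U,V$ be as before Lemma~\ref{Mat} and $C:=(\partial\|\cdot\|_*)^{-1}(Y)$. Let $\gamma$ be the largest singular value of $Y$ below $1$, with $\gamma=0$ if there is none. The conjecture states that
\[
(1-\gamma)\dist(Z;C)^2\le2\|Z\|_*\big(\|Z\|_*-\la Y,Z\ra\big)\quad\text{for all }Z.
\]
The distance to the convex cone $C$ is sublinear. As in \eqref{CS}, it therefore suffices to treat $Z=uv^T$ with unit vectors $u,v$. Put $\alpha:=U^Tu$, $\beta:=V^Tv$ and $\tau:=\la\alpha,\beta\ra$. Then
\[
u^TYv\le\tau+\gamma\sqrt{(1-\|\alpha\|^2)(1-\|\beta\|^2)}\le\tau+\gamma(1-\tau),
\]
so $1-u^TYv\ge(1-\gamma)(1-\tau)$. It remains to show that $\dist(uv^T;C)^2\le2(1-\tau)$. If $\tau\le0$, this follows from $0\in C$. Otherwise let $\xi$ be the unit vector bisecting the angle between $\alpha$ and $\beta$. Then $\la\xi,\alpha\ra\la\xi,\beta\ra=\frac12(\|\alpha\|\|\beta\|+\tau)\ge\tau$. The matrix $U\xi\xi^TV^T$ lies in $C$, and its squared distance from $uv^T$ is $2-2\la\xi,\alpha\ra\la\xi,\beta\ra\le2(1-\tau)$.\hfill$\triangle$
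\end{Remark}

\section{Conclusion}

The characterizations of \cite{N24} rest on one elementary fact: in a convex problem, quadratic growth with a common modulus at all nearby solutions gives Lipschitz stability, however small the individual neighborhoods of growth are. To apply it to a regularizer one needs only a quadratic lower bound on $D_{x,y}$ whose null directions can be followed as $(x,y)\to(\ox,\oy)$. Distances to tangent cones give such a bound in the general theorem, and the map $W\mapsto W-YW^TY$ gives one for the two norms. Our Lipschitz constant comes from compactness, and we have not tried to determine the exact modulus.

\end{document}
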